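# On the matrix-cut and Chvátal ranks of polytopes without 0-1 points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Dash (2001) showed that a polytope in $[0,1]^n$ can have semi-definite rank $n$ and Chvátal rank 1. We ask how far apart the two ranks can be when the polytope contains no 0-1 point, and find a threshold at $n/2$. If such a polytope has rank at least $(\frac12+\epsilon)n$, with $\epsilon>0$, for one of the Lovász-Schrijver operators, then its Chvátal rank exceeds $\epsilon^2n/2$. The constant $\frac12$ cannot be lowered. Near $n$ the implication goes both ways. If a polytope without 0-1 points has Chvátal rank, or a Lovász-Schrijver rank, equal to $n-o(n/\log^2 n)$, then it needs $n-o(n)$ rounds even when semi-definite and Gomory-Chvátal cuts are used together.

**Key words.** Lift-and-project, Gomory-Chvátal cuts, rank of polytopes, empty integer hull.

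A cutting-plane procedure proves that a polytope in $[0,1]^n$ has no 0-1 point by shrinking it, round after round, until nothing is left. For the Gomory-Chvátal procedure $n$ rounds are enough (Bockmayr, Eisenbrand, Hartmann and Schulz (1999)), and the same holds for the three matrix-cut operators of Lovász and Schrijver (1991). Lower bounds on the number of rounds, called the rank, are usually proved separately for each procedure.

There is good reason for this. Cook and Dash (2001) gave a polytope with semi-definite rank $n$ and Chvátal rank 1. In the other direction, the largest Chvátal rank in the cube is of order $n^2$ (Rothvoß and Sanità (2017), Del Pia (2026)). These examples contain 0-1 points, but the ranks can also differ when there are none. For odd $n$, Jeroslow's (1974) equation $x_1+\dots+x_n=n/2$ is refuted by one round of Gomory-Chvátal cuts and needs about $n/2$ semi-definite rounds. Further separations appear in Buresh-Oppenheim et al. (2006).

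Cook and Dash also gave a polytope of semi-definite rank $n$ with no 0-1 point, found independently by Goemans and Tunçel (2001). Its Chvátal rank is $n$, and this is forced. The proof of Proposition 2.5 in Cook and Dash shows that any such polytope meets every edge of the cube, and Pokutta and Schulz (2011) showed that this implies Chvátal rank $n$. Pokutta and Schulz (2010) also proved that, in a wide class of procedures, rank $n$ for one implies rank $\Omega(n/\log n)$ for all. These results require the rank to be exactly $n$. We know of no earlier work asking how large one rank must be before it forces another to be large.

We answer this question for the passage from matrix cuts to Gomory-Chvátal cuts. Let $P\subseteq[0,1]^n$ be a non-empty polytope with no 0-1 point and with Chvátal rank $t$. We show that its three matrix-cut ranks are less than
$$\frac n2+\min\{\sqrt{2nt},\,3^t\},$$
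and we give examples where they are at least $\lfloor (n+t)/2\rfloor$. The largest possible matrix-cut rank is therefore $(\frac12+o(1))n$ whenever $t=o(n)$. For $t\le2$ the examples are exactly optimal.

We then show that the case of rank $n$ is stable. If the Chvátal rank or a matrix-cut rank of $P$ is at least $n-k$, where $1\le k\le n$, then the combined operator of Cook and Dash needs $n-O(k^{1/3}(n\log 2k)^{2/3})$ rounds. Neither result assumes anything about the inequalities that define $P$.

Section 1 recalls the operators. Section 2 studies the rank as a function on the faces of the cube. The threshold at $n/2$ is proved in Section 3, and the stability theorem in Section 4.

## 1 The five operators

Write $Q=Q_n=[0,1]^n$. A *face* will always be a non-empty face of $Q$. The coordinates that are not constant on a face $F$ are *free*, and $o_F$ denotes the center of $F$.

Let $K\subseteq Q$ be closed and convex. Put $\bar x=\binom1x$ and $\overline K=\{\lambda\bar x:\lambda\ge0,\ x\in K\}\cup\{\mathbf 0\}$. A point $x$ belongs to $N_0(K)$ if some matrix $Y$, indexed by $0,\dots,n$, satisfies
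$$Ye_0=Y^Te_0=\mathrm{diag}(Y)=\bar x,\qquad Ye_i,\ Y(e_0-e_i)\in\overline K\quad(1\le i\le n).$$
Requiring $Y$ to be symmetric defines $N(K)$. Requiring it also to be positive semi-definite defines $N_+(K)$. For each $i$, every point of $N_0(K)$ is a convex combination of points of $K$ whose $i$th coordinate is 0 or 1.

The Gomory-Chvátal closure $K'$ consists of the points $y\in K$ such that
$$\text{for every } c\in Z^n \text{ there is an } x\in K \text{ with } \lfloor c^Tx\rfloor\ge c^Ty. \tag{1}$$
Its iterates are written $K^{(t)}$. The combined operator of Cook and Dash is $N_*(K)=N_+(K)\cap K'$.

All five operators preserve inclusion and map $K$ to a closed convex subset of $K$. The *rank* of a polytope without 0-1 points is the number of iterations needed to reach the empty set. The ranks for $N_0$, $N$ and $N_+$ are the *non-commutative*, *commutative* and *semi-definite* ranks, and together they are the *matrix-cut ranks*. The non-commutative rank is the largest of these three. The $N_*$ rank is the smallest of all five.

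## 2 Basic properties

Our first lemma combines arguments of Chvátal, Cook and Hartmann (1989) and Cook and Dash (2001).

**Lemma 2.1** *Let $K\subseteq Q$ be closed and convex, and let $F$ be a face of positive dimension. If $K$ contains the centers of all facets of $F$, then $o_F\in N_*(K)$.*

**Proof:** By convexity $o_F\in K$. Let $Y$ be the average of $\bar v\bar v^T$ over the vertices $v$ of $F$. Each of $Ye_i$ and $Y(e_0-e_i)$ is a non-negative multiple of $\bar o_G$, where $G$ is $F$ or a facet of $F$. Hence $o_F\in N_+(K)$. If $c\in Z^n$ and $c^To_F$ is not an integer, then $c^To_F+\frac12$ is an integer, and the center of some facet has at least this value. So (1) holds. □

For the rest of this section, fix a polytope $P\subseteq Q$ without 0-1 points, and let $\Gamma$ be one of the five operators. For a face $F$ define
$$\rho(F)=\min\{t\ge0:\Gamma^t(P)\cap F=\emptyset\}.$$
Thus $\rho(Q)$ is the rank of $P$, and $\rho(G)\le\rho(F)$ when $G\subseteq F$.

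The next lemma isolates the step used in Proposition 2.5 of Cook and Dash (2001), which follows Eisenbrand and Schulz (1999). The same recursion governs the Prover-Delayer game of Pudlák and Impagliazzo (2000).

**Lemma 2.2** *We have $\rho(F)\le\dim F$. If $F^0$ and $F^1$ are opposite facets of $F$, then either one of them has the same value of $\rho$ as $F$, or both have value $\rho(F)-1$.*

**Proof:** Let $F^0$ and $F^1$ be given by $x_i=0$ and $x_i=1$. We claim that $K\cap F^0=\emptyset$ implies $\Gamma(K)\cap F\subseteq F^1$.

A point of $N_0(K)\cap F$ is a convex combination of points of $K\cap F^0$ and $K\cap F^1$. This proves the claim for $N_0$, $N$, $N_+$ and $N_*$. For the Gomory-Chvátal operator, let $\Delta(x)$ be the $\ell_1$-distance from $x$ to $F^0$. On $Q$ this is an affine function with integer coefficients. It is positive on $K$, so $\Delta\ge1$ on $K'$. On $F$ it equals $x_i$, and the claim follows.

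The claim also holds with the facets exchanged. Name them so that $\rho(F^0)\le\rho(F^1)$. Then
$$\rho(F^1)\le\rho(F)\le\max\{\rho(F^0)+1,\ \rho(F^1)\}.$$
Since $\rho$ vanishes on the vertices of $Q$, both assertions follow. □

We measure $\rho(F)$ against the dimension and against half the dimension:
$$\delta(F)=\dim F-\rho(F),\qquad \varphi(F)=2\rho(F)-\dim F=\dim F-2\delta(F).$$

Let $F$ have dimension $d$ and let $c\in R^n$. Order the free coordinates $i_1,\dots,i_d$ so that the *weights* $w_j=|c_{i_j}|$ are non-increasing. Put $w_j=0$ for $j>d$, and $W(m)=w_1+\dots+w_m$. The *preferred value* of $x_i$ is 1 if $c_i\ge0$ and 0 otherwise.

The *greedy chain* $F=F_0\supset F_1\supset\dots\supset F_d$ fixes the coordinates in this order. At step $j$ it gives $x_{i_j}$ the preferred value, unless doing so lowers $\rho$ by more than 1. In that case it gives the other value, which leaves $\rho$ unchanged by Lemma 2.2. We put $F_j=F_d$ for $j>d$.

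Along the chain $\delta$ never increases, and it drops by 1 at each non-preferred step. Let $s_j$ be the number of preferred steps minus the number of non-preferred steps among the first $j$. For $j\le d$,
$$s_j\ \ge\ j-2(\delta(F)-\delta(F_j))\ =\ \varphi(F)-\varphi(F_j). \tag{2}$$
For $1\le m\le d$, summation by parts gives
$$2c^T(o_{F_m}-o_F)=\sum_{j<m}(w_j-w_{j+1})s_j+w_ms_m. \tag{3}$$
Consequently,
$$s_j\ge\theta j\ \text{ for all } j\le d\quad\Longrightarrow\quad 2c^T(o_{F_m}-o_F)\ge\theta\,W(m)\ \text{ for all } m\ge0. \tag{4}$$

**Lemma 2.3** *If $P\cap F\neq\emptyset$, then some $x\in P\cap F$ satisfies*
$$2c^T(x-o_F)\ \ge\ \sum_{j=1}^d(w_j-w_{j+1})\min\{s_j,\ \varphi(F)-2+d-j\}.$$

**Proof:** Let $a$ be the last index with $\rho(F_a)\ge1$. Then $a<d$ and $\rho(F_a)=1$, so $\varphi(F_a)=2-d+a$. Take $x\in P\cap F_a$. Let $\varepsilon_j=2x_{i_j}-1$ if $c_{i_j}\ge0$, and $\varepsilon_j=1-2x_{i_j}$ otherwise. With $\sigma_j=\varepsilon_1+\dots+\varepsilon_j$ we have
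$$2c^T(x-o_F)=\sum_{j=1}^d(w_j-w_{j+1})\sigma_j.$$
For $j\le a$ we have $\sigma_j=s_j$. For $j>a$, (2) gives $\sigma_j\ge s_a-(j-a)\ge\varphi(F)-2+d-j$. □

For $0\le\theta\le1$ put $\varphi_\theta(F)=\varphi(F)-\theta\dim F$. Call $F$ *$\theta$-maximal* if $\varphi_\theta(G)\le\varphi_\theta(F)$ for every face $G\subseteq F$. Every face contains a $\theta$-maximal face whose value of $\varphi_\theta$ is at least as large. By (2), every greedy chain from a $\theta$-maximal face has $s_j\ge\theta j$.

**Corollary 2.4** *If $F$ is $\theta$-maximal and $\varphi_\theta(F)\ge2$, then $P$ contains every $y\in F$ with $\|y-o_F\|_\infty\le\theta/2$.*

**Proof:** Since $\varphi(F)>0$, the face $F$ meets $P$. Both terms of the minimum in Lemma 2.3 are at least $\theta j$. So for each $c$ there is an $x\in P$ with
$$2c^T(x-o_F)\ge\theta W(d)\ge2c^T(y-o_F).$$
Hence no hyperplane strictly separates $y$ from $P$. □

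## 3 Rank above $n/2$

In this section $\rho$ is defined by the operator $N_0$. If the rank is well above $n/2$, Corollary 2.4 places a cube inside $P$. We show that Gomory-Chvátal cuts remove it slowly. A cut with large support takes away little, and a cut with small support is constant on a face where the rank is still high. Distinctions between long and short cuts are also used by Pokutta and Schulz (2010) and Rothvoß and Sanità (2017).

Fix $0<\theta\le1$, put $\kappa=2(1-\theta)/\theta$, and define
$$B_u(F)=\{y\in F:\ \|y-o_F\|_\infty\le\theta/2,\ \ \|y-o_F\|_1\le u\}.$$

**Lemma 3.1** *Let $P\subseteq Q$ be a polytope without 0-1 points, and let $u,t\ge0$ be integers. If $F$ is $\theta$-maximal and $\varphi_\theta(F)\ge2+\kappa(u+t)$, then $B_u(F)\subseteq P^{(t)}$.*

**Proof:** We use induction on $t$, for all $F$ and $u$ at once. The case $t=0$ is Corollary 2.4. Let $t\ge1$ and $y\in B_u(F)$. By induction $y\in B_{u+1}(F)\subseteq P^{(t-1)}$. We verify (1) with $K=P^{(t-1)}$. Let $c\in Z^n$, let $S$ be the set of free coordinates with $c_i\ne0$, and put $m=|S|$.

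Suppose that $\theta m/2\ge u+1$. Then we can choose numbers $b_i$, for $i\in S$, with
$$|y_i-\tfrac12|\le b_i\le\tfrac\theta2,\qquad \sum_{i\in S}b_i=1+\sum_{i\in S}|y_i-\tfrac12|.$$
The point $x=o_F+\sum_{i\in S}\mathrm{sign}(c_i)b_ie_i$ lies in $B_{u+1}(F)$. Since $|c_i|\ge1$ on $S$, we have $c^Tx\ge c^Ty+1$, as required.

Suppose instead that $m<2(u+1)/\theta$, and consider the face $F_m$ of the greedy chain for $c$. On $F_m$ the function $c^Tx$ is a constant integer. By (4), this integer is at least $c^To_F+\theta W(m)/2\ge c^Ty$. It remains to show that $F_m$ meets $P^{(t-1)}$. Each step of the chain lowers $\varphi_\theta$ by at most $1-\theta$, so
$$\varphi_\theta(F_m)\ge\varphi_\theta(F)-\kappa(u+1)\ge2+\kappa(t-1).$$
Thus $F_m$ contains a $\theta$-maximal face to which the induction hypothesis applies with $u=0$. The center of that face lies in $P^{(t-1)}$. □

**Theorem 3.2** *Let $P\subseteq Q_n$ be a non-empty polytope without 0-1 points, with non-commutative rank $r$ and Chvátal rank $t$. Then*
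$$r<\frac n2+\sqrt{2nt}.$$
*In particular, if $\epsilon>0$ and some matrix-cut rank of $P$ is at least $(\frac12+\epsilon)n$, then $t>\epsilon^2n/2$.*

**Proof:** We have $t\ge1$. As $r\le n$, we may assume $t\le n/2$. Put $\theta=\sqrt{2t/n}$. Since $P^{(t)}=\emptyset$, Lemma 3.1 with $u=0$ implies $\varphi_\theta(Q)<2+\kappa t$. This reads
$$r<\frac n2+\frac{\theta n}2+\frac t\theta-t+1=\frac n2+\sqrt{2nt}-t+1.\qquad□$$

For fixed $t$, the excess over $n/2$ is bounded independently of $n$.

**Proposition 3.3** *With $P$, $r$ and $t$ as in Theorem 3.2, we have $r<n/2+3^t$. If $t\le2$, then $r\le(n+t)/2$.*

**Proof:** Call a face *strict* if each of its proper faces has a smaller value of $\varphi$. A strict face is 0-maximal. Every face contains a strict face whose value of $\varphi$ is at least as large.

Put $f(0)=2$ and $f(q)=f(q-1)+3^q$, so that $f(q)=(3^{q+1}+1)/2$. We claim that if $F$ is strict and $\varphi(F)\ge f(q)$, then
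$$C_q=\{o_F+3^{-q}(x-o_F):x\in P\cap F\}\subseteq P^{(q)}.$$
By Corollary 2.4 we have $o_F\in P$, so the sets $C_q$ are non-empty and decrease with $q$. The claim therefore gives $2r-n<f(t)<2\cdot3^t$, which is the first assertion.

The claim is clear for $q=0$. Let $q\ge1$, $y\in C_q$ and $c\in Z^n$. By induction $C_{q-1}\subseteq P^{(q-1)}$, and we verify (1) for $K=P^{(q-1)}$. Let $m$ be the number of free coordinates with $c_i\ne0$. If $m=0$, then $c^Ty$ is an integer and we take $x=y$. Otherwise put
$$h=\max\{c^T(x-o_F):x\in P\cap F\}.$$
Some point of $C_{q-1}$ has value at least $c^Ty+2h/3^q$, so we may assume $2h<3^q$. Then $c^Ty<c^To_F+\frac12$.

As $F$ is strict, (2) gives $s_j\ge1$ for $1\le j\le d$. Lemma 2.3 now yields $2h\ge\min\{s_m,\varphi(F)-2\}$. Since $\varphi(F)-2\ge3^q$, we conclude that $s_m<3^q$. By (2), $\varphi(F_m)\ge f(q-1)$, so $F_m$ meets $P^{(q-1)}$ by induction. On $F_m$ the function $c^Tx$ is a constant integer, which by (3) is at least $c^To_F+\frac12$. This proves the claim.

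For the second assertion, let $F$ be 0-maximal with $\varphi(F)\ge2$, and let $c\in Z^n$. Both terms of the minimum in Lemma 2.3 are non-negative integers with the parity of $j$. Hence some $x\in P$ satisfies
$$2c^T(x-o_F)\ge\sum_{j\text{ odd}}(w_j-w_{j+1}).$$
The right side is a non-negative integer with the parity of $2c^To_F$. Thus $\lfloor c^Tx\rfloor\ge c^To_F$, and $o_F\in P'$. In particular, $2r-n\ge2$ implies $t\ge2$.

If $2r-n\ge3$, take a strict face $F$ with $\varphi(F)\ge3$. By Lemma 2.2 every facet of $F$ has $\varphi$-value $\varphi(F)-1\ge2$, and is therefore 0-maximal. The centers of these facets lie in $P'$. Lemma 2.1 gives $o_F\in P^{(2)}$, so $t\ge3$. □

To show that the threshold is sharp, we join Jeroslow's equation to the second example of Cook and Dash. The matrices used for the equation are the standard ones (see Grigoriev (2001)).

**Theorem 3.4** *For $1\le t\le n$ there is a polytope in $Q_n$ without 0-1 points that has Chvátal rank $t$ and semi-definite rank at least $\lfloor(n+t)/2\rfloor$.*

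**Proof:** Embedding a polytope in a facet of a larger cube changes neither rank. So we may assume that $m=n-t+1$ is odd. For $J\subseteq\{1,\dots,t-1\}$ put $\Delta_J(x)=\sum_{i\in J}x_i+\sum_{i\notin J}(1-x_i)$, and define
$$P=\{(x,y)\in Q_{t-1}\times Q_m:\ |\mathbf 1^Ty-m/2|\le m\Delta_J(x)\ \text{ for all } J\}.$$
Rounding the two inequalities for $J$ and adding them shows that $2m\Delta_J(x)\ge1$ on $P'$. Thus $P'$ misses every face on which $x$ is fixed, and in particular $P$ has no 0-1 point. Apply Lemma 2.2, for the Gomory-Chvátal operator, to the $t-1$ coordinates of $x$ in turn. This shows that the Chvátal rank is at most $t$.

Let $U_a$ be the set of $x\in\{0,\frac12,1\}^{t-1}$ with exactly $a$ entries equal to $\frac12$. Then
$$U_a\times Q_m\subseteq N_*^{a-1}(P)\qquad(a\ge1). \tag{5}$$
For $a=1$ this holds because $\Delta_J(x)\ge\frac12$. The induction step follows from Lemma 2.1 when $y$ is integral, and then from convexity for all $y$. A second induction, using (5) and Lemma 2.1, gives $U_a\times\{\frac12\mathbf 1\}\subseteq N_*^a(P)$ for $a\ge0$. Taking $a=t-1$ shows that the Chvátal rank is exactly $t$.

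For $0\le b\le(m-1)/2$, let $V_b$ be the set of $y\in Q_m$ with $\mathbf 1^Ty=m/2$ that have exactly $(m-1)/2-b$ integral entries, the other entries being equal to each other. We prove by induction on $a+b$ that
$$U_a\times V_b\subseteq N_+^{a+b}(P).$$
The case $a=b=0$ is clear. Otherwise let $z=(x,y)\in U_a\times V_b$, and let $y$ have $q$ fractional entries, of value $p$. Define a matrix $C$ with diagonal entries $z_i(1-z_i)$. If $b\ge1$, put $C_{ij}=-p(1-p)/(q-1)$ for distinct fractional coordinates $i,j$ of $y$. All other entries are zero. Then $C$ is positive semi-definite, and so is
$$Y=\bar z\bar z^T+\begin{pmatrix}0&0\\0&C\end{pmatrix}.$$
Also $Ye_0=\mathrm{diag}(Y)=\bar z$.

If $z_i$ is fractional, then $Ye_i$ and $Y(e_0-e_i)$ represent the points $z+Ce_i/z_i$ and $z-Ce_i/(1-z_i)$. There are three cases.

- If $i$ is a coordinate of $x$, these points lie in $U_{a-1}\times V_b$.
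- If $i$ is a coordinate of $y$ and $b\ge1$, they lie in $U_a\times V_{b-1}$, because $qp$ and $q(1-p)$ are both at least $3/2$.
- If $i$ is a coordinate of $y$ and $b=0$, they are covered by (5).

In each case both points lie in $N_+^{a+b-1}(P)$. By convexity so does $z$, which settles the columns with $z_i$ integral. This completes the induction. With $a=t-1$ and $b=(m-1)/2$ we obtain $N_+^{(n+t)/2-1}(P)\neq\emptyset$. □

**Corollary 3.5** *Fix one of the three matrix-cut operators, and consider the polytopes in $Q_n$ that have no 0-1 point and have Chvátal rank $t\ge1$. Their largest rank is $\lfloor(n+t)/2\rfloor$ for $t\le2$, is $n/2+O(1)$ for fixed $t$, and is $(\frac12+o(1))n$ for $t=o(n)$.* □

## 4 Rank close to $n$

Theorem 3.2 gives no lower bound on a matrix-cut rank, and it loses a constant factor when $r$ is close to $n$. In that range all five ranks nearly agree.

**Theorem 4.1** *Let $P\subseteq Q_n$ be a polytope without 0-1 points. Suppose that its rank for one of the five operators is at least $n-k$, where $1\le k\le n$. Then, for every integer $A\ge4$, the $N_*$ rank of $P$ is at least*
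$$n-400A^2k-\frac{4n(\log_2k+8)}{A}.$$
*Consequently all five ranks are at least $n-O(k^{1/3}(n\log 2k)^{2/3})$. This is $n-o(n)$ when $k=o(n/\log^2n)$.*

Let $\rho$ be defined by the operator in the hypothesis, so that $\delta(Q)\le k$. For faces $G\subseteq F$, define the *codimension* and the *gain* by
$$|F:G|=\dim F-\dim G,\qquad g(F,G)=\delta(F)-\delta(G).$$
Both are additive along chains of faces. The gain along a greedy chain is non-negative.

Call $F$ *$\alpha$-safe* if $g(F,G)\le\alpha|F:G|$ for all faces $G\subseteq F$. We say *safe* for $\frac1{16}$-safe. Let $\mathrm{cl}_\alpha(F)$ be a face $G\subseteq F$ of least dimension with $g(F,G)\ge\alpha|F:G|$. By additivity, $\mathrm{cl}_\alpha(F)$ is $\alpha$-safe. This operation plays the role of expansion correction in lower bounds for sparse systems (Alekhnovich, Arora and Tourlakis (2005)). For such systems, Fleming et al. (2021) also fix coordinates with large coefficients so as to keep an inequality violated.

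If $F$ is safe, then no facet of $F$ has the same value of $\rho$ as $F$. By Lemma 2.2,
$$g(F,G)=0\quad\text{for every facet } G \text{ of a safe face } F. \tag{6}$$
A facet of a safe face need not be safe. The next lemma restores safety without decreasing a given linear function. The dimension lost is either paid for by gain, or is of a kind that cannot recur soon.

**Lemma 4.2** *Let $A\ge4$ be an integer, let $G$ be a facet of a safe face, and let $c\in R^n$. There is a safe face $E\subseteq G$ with $c^To_E\ge c^To_G$ and $g(G,E)\ge0$, for which one of the following holds.*

*(i) $|G:E|\le256A^2g(G,E)$.*

*(ii) For some $\ell\in\{1,2,4,\dots\}$:*

- *$|G:E|\le2A\ell$;*
- *some face $H\subseteq G$ has $\dim H\ge\dim E$ and $g(G,H)\ge\ell/128$;*
- *every face $D\subseteq E$ with $g(E,D)\ge\ell/128$ has $|E:D|\ge\frac A4|G:E|$.*

**Proof:** Let $H=\mathrm{cl}_{1/64}(G)$. If $H=G$, then $E=G$ satisfies (i). Otherwise let $\ell$ be the least power of two with $\ell\ge|G:H|$. Then $g(G,H)\ge\ell/128$. Let $W$ be the weight function of $c$ on $G$, as in Section 2.

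*Case 1: $W(A^2\ell)\ge3W(\ell)$.* Put $p=A^2\ell$. Follow the greedy chain for $c$ from $H$ to $H_p$, and let $E=\mathrm{cl}_{1/16}(H_p)$. Put $\lambda=|H_p:E|$. Since $H$ is $\frac1{64}$-safe,
$$\lambda/16\le g(H,E)\le(p+\lambda)/64,$$
and so $\lambda\le p/3$.

Let $W'$ be the weight function of $c$ on $H$. Then $W'(p)\ge W(p)-W(\ell)\ge2W(\ell)$. We follow the value of $2c^Tx$ at the centers of the successive faces.

- From $G$ to $H$ it falls by at most $W(\ell)$.
- From $H$ to $H_p$ it rises by at least $\frac{31}{32}W'(p)$, by (2) and (4).
- From $H_p$ to $E$ it falls by at most $W'(p)/3$, since each of the $\lambda$ coordinates fixed has weight at most $W'(p)/p$.

The total change is non-negative. Moreover,
$$|G:E|\le\ell+4p/3\le2A^2\ell\le256A^2g(G,E),$$
so (i) holds.

*Case 2: $W(A^2\ell)<3W(\ell)$.* Since $(7/4)^2>3$, there is an $m\in\{\ell,A\ell\}$ with $W(Am)\le\frac74W(m)$. Consider the greedy chain for $c$ from $G$. As $G$ is a facet of a safe face, (6) gives $g(G,G_j)\le(j+1)/16\le j/8$ for $j\ge1$. By (2) and (4),
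$$2c^T(o_{G_m}-o_G)\ge\tfrac34W(m)\ge W(Am)-W(m).$$
Therefore
$$c^To_E\ge c^To_G\quad\text{for every face } E\subseteq G_m \text{ with } |G:E|\le Am. \tag{7}$$

We also need the following fact about faces $D\subseteq G$:
$$g(G,D)\ge0,\quad |G:D|\le p,\quad p\ge\ell\quad\Longrightarrow\quad|G:\mathrm{cl}_{1/16}(D)|\le4p/3. \tag{8}$$
Indeed, suppose that $E=\mathrm{cl}_{1/16}(D)$ has $|G:E|>4p/3$. Then $|D:E|>|G:E|/4$, so $g(G,E)>|G:E|/64$. Since $|G:E|>|G:H|$, this contradicts the choice of $H$.

Suppose first that some face $D\subseteq G_m$ has
$$|G_m:D|\le Am/2\quad\text{and}\quad g(G_m,D)\ge\ell/128. \tag{9}$$
Take $E=\mathrm{cl}_{1/16}(D)$. As $|G:D|\le3Am/4$, (8) gives $|G:E|\le Am$, so (7) applies. Also $Am\le A^2\ell\le128A^2g(G,E)$, so (i) holds.

Suppose now that no face satisfies (9), and take $E=\mathrm{cl}_{1/16}(G_m)$. By (8), $|G:E|\le4m/3\le2A\ell$, and (7) applies again. Since $m\ge|G:H|$, we have $\dim E\le\dim H$. Finally, $|G_m:E|\le m/3$. A face $D\subseteq E$ with $g(E,D)\ge\ell/128$ must violate the first condition in (9), and hence
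$$|E:D|>Am/2-m/3\ge Am/3\ge\tfrac A4|G:E|.$$
Thus (ii) holds. □

**Proof of Theorem 4.1:** Let $T$ be the $N_*$ rank of $P$. We construct safe faces $E_0\supset E_1\supset\cdots$ such that
$$o_{E_j}\notin N_*^{T-j}(P).$$
Start with $E_0=\mathrm{cl}_{1/16}(Q)$. Stop when $j=T$ or $E_j$ is a vertex. Otherwise put $K=N_*^{T-j-1}(P)$. By Lemma 2.1, some facet $G$ of $E_j$ has $o_G\notin K$. Choose $c$ with $c^Tx<c^To_G$ for all $x\in K$, and let $E_{j+1}$ be the face supplied by Lemma 4.2. Its center is not in $K$.

By (6) and Lemma 4.2, $\delta$ never increases during the construction. So it stays between 0 and $k$, and the total gain is at most $k$.

Let $E^*$ be the last face. It is safe, hence 0-maximal, and its center is not in $P$. Corollary 2.4 gives $\varphi(E^*)\le1$, so $\dim E^*\le2k+1$.

We now bound $|Q:E^*|$. The passages from a face $E_j$ to one of its facets contribute at most $T$. The passage from $Q$ to $E_0$ and the steps of type (i) together contribute at most $256A^2k$.

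Fix $\ell$, and list in order the steps of type (ii) with this value. Write $G^{i},H^{i},E^{i}$ for their faces, where $1\le i\le q$. For $i<q$ we have $H^{i+1}\subseteq E^{i}$ and
$$g(E^{i},H^{i+1})\ge g(G^{i+1},H^{i+1})\ge\ell/128.$$
Hence (ii) gives
$$\tfrac A4|G^{i}:E^{i}|\le|E^{i}:H^{i+1}|\le\dim E^{i}-\dim E^{i+1}.$$
Summing over $i<q$ and adding the last step, we find that these steps contribute at most $4n/A+2A\ell$.

Every value of $\ell$ that occurs is at most $128k$, because $\ell/128\le g(G,H)\le k$. So there are at most $\log_2k+8$ such values, and their sum is at most $256k$. Altogether,
$$n-(2k+1)\le T+256A^2k+512Ak+\frac{4n(\log_2k+8)}A.$$
Since $A\ge4$ and $k\ge1$, the stated bound follows. For the asymptotic form, take $A=\lceil2(n(\log_2k+8)/k)^{1/3}\rceil$. □

The proof uses only two properties of $N_*$: it produces closed convex sets, and it satisfies Lemma 2.1. Both remain true if all split cuts are added in each round (compare Cornuéjols and Li (2002)). Indeed, if $c\in Z^n$ and $c^To_F$ is not an integer, then the centers of two opposite facets of $F$ satisfy the two sides of the split disjunction around $c^To_F$. So Theorem 4.1 also holds for this stronger operator.

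Two quantitative questions remain. Theorem 3.4 shows that the loss in Theorem 4.1 can be $2k$ for $k<n/2$, while Theorem 4.1 says nothing when $k$ is a fixed fraction of $n$. We also do not know whether the inequality $r\le(n+t)/2$ of Proposition 3.3 holds for every $t$.
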